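\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Eventual convexity for non-separable chance constraints with independent generalized hyperbolic random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pr\'ekopa's theorem shows that a chance constraint is convex when the constraint functions are jointly quasi-convex and the random vector is log-concave. Generalized hyperbolic (GH) laws of index $\lambda<1$, such as the normal inverse Gaussian and skewed Student's t laws, are not log-concave. We prove that Pr\'ekopa's conclusion still holds above a probability threshold for independent, identically distributed GH variables with $\chi>0$ and a finite third moment. The threshold depends on the marginal law only, and not on the number of variables or on the jointly quasi-convex constraints. For arbitrary independent GH variables we obtain a threshold that depends on the dimension. An example shows that $\alpha$-decreasing densities alone do not give a dimension-free threshold.
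\end{abstract}

\section{Introduction}
This paper concerns the chance constrained optimization (CCO) problem
\begin{equation}\label{CCP}
\min c^\top x\ \text{ s.t. }\ \PP(h(x,\xi)\le0)\ge p,\ x\in X,
\end{equation}
where $X\subseteq\R^N$ is convex, $\xi=(\xi_1,\dots,\xi_n)^\top$ has independent components, and each component of $h$ is quasi-convex in the pair $(x,\xi)$. We write $M(p)$ for the feasible set.

Such constraints go back to Charnes, Cooper and Symonds \cite{CCS}. Pr\'ekopa \cite[Theorem 10.2.1]{P} proved that $M(p)$ is convex for every $p$ if $\xi$ has a log-concave density, and Borell \cite{B} described all the measures that satisfy the underlying quasi-concavity inequality. For other laws one asks for \emph{eventual convexity}, that is, convexity for all $p$ above a threshold $p^*<1$. Henrion and Strugarek \cite{HS} obtained it for separable constraints
\begin{equation}\label{sep}
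\PP(\xi\le g(x))=\prod_{i=1}^n\PP(\xi_i\le g_i(x))\ge p,
\end{equation}
with $(-r)$-concave $g_i$ and $(r+1)$-decreasing densities. Zhang and Lisser \cite{ZL} determined when GH densities have this property, and so covered \eqref{sep} for skewed GH variables. These thresholds do not deteriorate with $n$, but the proofs need the product in \eqref{sep}. It is already lost for the storage constraint $\PP(\xi_1+\dots+\xi_j\le g_j(x),\ j\le n)\ge p$.

Non-separable constraints have been treated by radial decompositions, for elliptical vectors in \cite{vAM,LvAMR} and for normal mean-variance mixtures in \cite{ZL0}. In convex geometry, Brunn--Minkowski inequalities beyond log-concavity are known for unconditional or weakly unconditional sets under product measures \cite{LMNZ,RY}, and for symmetric sets under certain rotationally invariant measures \cite{CR}. The sets in \eqref{CCP} need not have any of these symmetries. We know of no earlier dimension-free result of this kind for all convex sets of large measure under powers of a law that is not log-concave.

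In this paper we prove such a result. Let $\mu$ be a one-dimensional GH law with $\chi>0$ and a finite third absolute moment. Theorem \ref{main} gives $p^*=p^*(\mu)<1$ such that, for every $n$,
\begin{equation}\label{BM}
\mu^n\big((1-t)A_0+tA_1\big)\ge\mu^n(A_0)^{1-t}\mu^n(A_1)^t,\qquad 0\le t\le1,
\end{equation}
for all convex sets $A_0,A_1\subseteq\R^n$ of measure greater than $p^*$. Hence $M(p)$ is convex for $p>p^*$ whenever $\xi\sim\mu^n$. Polynomial tails are allowed, and no separability, monotonicity or symmetry is required. We also prove eventual convexity, with a dimension-dependent threshold, for all independent GH variables. Our thresholds are not optimized or computed numerically. Bilinear constraints and general $(-r)$-concave right-hand sides are not jointly quasi-convex, and are not covered.

The proof starts from the $L^2$ approach to Pr\'ekopa's theorem \cite{CK}, in a product metric as in \cite{KM}. Without log-concavity it leaves a boundary term of the wrong sign. Our main technical contribution is a dimension-free trace inequality that absorbs this term. We prove it with Knothe's map \cite{K}, following the tensorization scheme of Talagrand \cite{T}.

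Section \ref{s2} gathers properties of GH laws. Section \ref{s3} establishes the trace inequality, and Section \ref{s4} deduces eventual convexity. Section \ref{s5} examines what the $\alpha$-decreasing property alone can give.

\section{Fundamentals of GH distributions}\label{s2}

\begin{definition}
The \textbf{GH} law $GH_1(\lambda,\chi,\psi,0,1,\varphi)$ is the law of $\varphi W+\sqrt W Z$, where $Z$ is standard normal and $W$ is independent of $Z$, with density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$ on $(0,\infty)$.
\end{definition}

Every one-dimensional GH law is an affine image of such a law, and affine maps can be absorbed into $h$. Until Section \ref{s5} we assume $\chi>0$. After scaling and reflection, $\chi=1$ and $\varphi\ge0$. Put
\[
\eta(z)=\sqrt{1+z^2},\qquad\Lambda=\sqrt{\psi+\varphi^2},\qquad\nu=\tfrac12-\lambda .
\]
The density $f=e^{-V}$ of this law $\mu$ is proportional to $e^{\varphi z}\eta^{-\nu}K_\nu(\Lambda\eta)$ if $\Lambda>0$, and to $\eta^{-2\nu}$ if $\Lambda=0$. For $\Lambda>0$ and $R=K_{\nu+1}/K_\nu$, the Bessel recurrences \cite{W} give
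\begin{equation}\label{ric}
V'(z)=-\varphi+\Lambda\frac z\eta R(\Lambda\eta),\qquad R'(s)=R^2-\frac{2\nu+1}sR-1 .
\end{equation}
The third absolute moment is finite in exactly two cases:
\begin{itemize}
\item \textbf{Case I:} $\psi>0$.
\item \textbf{Case II:} $\psi=0$ and $a>3$, where $a=-\lambda$ if $\varphi>0$ and $a=-2\lambda$ if $\varphi=0$.
\end{itemize}
The letter $C$ denotes constants that depend only on $\mu$.

\begin{definition}
The \textbf{Stein kernel} of a variable $Y$ with density $q$ is $\tau(y)=q(y)^{-1}\int_y^\infty(s-\E Y)q(s)\,ds$. It satisfies $\E[\tau(Y)G'(Y)]=\E[(Y-\E Y)G(Y)]$ for bounded $G$ with bounded continuous derivative.
\end{definition}

The Laplace law $d\mu_L=\frac12e^{-|y|}dy$ has Stein kernel $1+|y|$. Let $\omega$ be the Stein kernel of $\mu$ in Case I, and let $\omega=\eta^2$ in Case II. Define
\[
\zeta=\omega V'-\omega'=-\frac{(\omega f)'}f,\qquad\Gamma(v)=\sum_j\omega(z_j)(\partial_jv)^2 .
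\]
In Case I we have $\zeta'=1$.

\begin{definition}
A positive variable is of \textbf{gamma type} if its density is proportional to $y^{\kappa-1}(e^{-y}-\beta e^{-Ay})$, where $\kappa>0$, $A\ge1$ and $0\le\beta A\le1/4$.
\end{definition}

\begin{lemma}\label{LI}
In Case I the following hold.
\begin{itemize}
\item[(a)] $\omega'(z)\to\pm1/(\Lambda\mp\varphi)$ as $z\to\pm\infty$.
\item[(b)] For some $\sigma>0$, $\mu$ is the law of $Y+\sigma L$, where $L\sim\mu_L$ is independent of $Y$. The law of $Y$ satisfies a Poincar\'e inequality. It is a weak limit, with convergence of second moments, of affine combinations of finitely many independent variables of gamma type.
\end{itemize}
\end{lemma}

\begin{proof}
Since $R(s)=1+(2\nu+1)/(2s)+O(s^{-2})$, \eqref{ric} gives $V'(z)\to\pm\Lambda-\varphi$ and $V''(z)=O(z^{-2})$. With $\bar z$ the mean of $\mu$, differentiate $\omega(z)=\int_0^\infty(z-\bar z+s)e^{V(z)-V(z+s)}ds$. Dominated convergence gives (a) at $+\infty$, and the other side is similar.

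The law $\mu$ is infinitely divisible without Gaussian part, and its L\'evy density at $\pm r$, $r>0$, is $r^{-1}\int e^{-ur}U_\pm(du)$ \cite{H,EH}. Here $U_\pm$ is the image under $y\mapsto\sqrt{2y+\Lambda^2}\mp\varphi$ of the measure
\[
\lambda^+\delta_0(dy)+\frac{dy}{\pi^2y\,(J_{|\lambda|}^2+Y_{|\lambda|}^2)(\sqrt{2y})}\quad\text{on }[0,\infty).
\]
As $(J_{|\lambda|}^2+Y_{|\lambda|}^2)(s)\sim2/(\pi s)$, we have $U_\pm([0,u])\sim u/\pi$. Thus $I_\pm:=\int_{u\le1/\sigma}u\,U_\pm(du)\ge4/\sigma$ for small $\sigma$. Subtracting the L\'evy density $e^{-r/\sigma}/r$ of $\sigma L$ leaves
\[
\frac1r\int\big(e^{-ur}-\beta_ue^{-r/\sigma}\big)U_\pm(du),\qquad\beta_u=\frac u{I_\pm}\mathbf 1_{u\le1/\sigma}.
\]
Since $\beta_u/(\sigma u)\le1/4$, this is a mixture of rescaled L\'evy densities $(e^{-y}-\beta e^{-Ay})/y$ with $A\ge1$ and $\beta A\le1/4$. It defines $Y$. Sums of $j$ independent gamma-type variables with $\kappa=\kappa_0/j$ converge, with their second moments, to the law with L\'evy density $\kappa_0(e^{-y}-\beta e^{-Ay})/((1-\beta)y)$. Truncating and discretizing the mixture, and matching the means, gives the approximation.

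By Fourier transformation, $Y$ has density $f-\sigma^2f''$. The ratio $f''/f=V'^2-V''$ is bounded, so this density lies between $f/2$ and $2f$ for small $\sigma$. The limits of $V'$ imply a Poincar\'e inequality for $\mu$, and a bounded change of density preserves it.
\end{proof}

\begin{lemma}\label{LII}
In Case II, $\zeta=(a-1)z+\zeta_1+\varphi\zeta_2$, where $\zeta_2=-\eta(\eta-z)$ is increasing, and $\zeta_1$ is odd and nondecreasing, with $0\le\zeta_1(z)/z\le a$ and $\zeta_1'(z)\to0$ as $|z|\to\infty$. Consequently $\zeta\in L^2(\mu)$, $\int\zeta\,d\mu=0$, and for large $|z|$ we have $\eta^2\zeta'\le\zeta^2/2$ and $zV'\ge4$.
\end{lemma}

\begin{proof}
Note that $\zeta_2'=(\eta-z)^2/\eta$. If $\varphi=0$, take $\zeta_1=0$. If $\varphi>0$, then $\nu=a+\frac12$, and $K_\nu(s)$ is a multiple of $s^{-1/2}e^{-s}\int_0^\infty e^{-t}t^a(1+\frac t{2s})^adt$ \cite{W}. Hence
\[
R(s)=\frac\nu s-\frac{K_\nu'}{K_\nu}=1+\frac{a+1+\rho(s)}s,\qquad\rho(s)=a\Big\langle\frac t{2s+t}\Big\rangle\in(0,a),
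\]
where the brackets denote the average with respect to that integrand. By \eqref{ric}, the formula for $\zeta$ holds with $\zeta_1=z\rho(\varphi\eta)$, and $q=s\rho$ satisfies
\[
q'=2q+\rho^2+2\rho-a(a+1),\qquad q''=2q'+2(\rho+1)(q'-\rho)/s .
\]
Thus $q''<0$ wherever $q'\le0$. One such point would force $q\to-\infty$, so $q'>0$. The average shows that $q\to a(a+1)/2$ as $s\to\infty$, so $\rho\to0$ and $q'\to0$. Therefore $\zeta_1'=(\rho+z^2q')/\eta^2$ is positive and tends to $0$.

The pair $(\eta^2\zeta'/\zeta^2,\,zV')$ tends to $(1/(a-1),\,a+1)$ in a polynomial tail and to $(0,\infty)$ in an exponential tail. The remaining claims follow because $a>3$.
\end{proof}

\section{A dimension-free trace inequality for GH distributions}\label{s3}
We begin in dimension one. Let $d\pi=e^{-U}dy$ be a probability measure. A probability density $F$ with respect to $\pi$ is \emph{regular} if it is $C^1$ and $F$, $1/F$, $F'$ are bounded. An \emph{interval density} $g$ is a probability density that is bounded, continuous and positive on a bounded open interval, and zero elsewhere. Let $T$ be the increasing map that carries $F\pi$ to $g\pi$, and set
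\begin{equation}\label{D}
D(F,g)=\int F'(y)(y-T(y))\,d\pi=\int\big[T'-1-U'(y)(T-y)\big]F\,d\pi .
\end{equation}
The second form follows by parts; the boundary terms vanish in the three lemmas below. Throughout, $F$ is regular.

\begin{lemma}\label{Tgamma}
If $\pi$ is of gamma type with Stein kernel $\tau$, then $D(F,1)\ge\frac16\int\frac{(T-y)^2}{\tau(y)}F\,d\pi$.
\end{lemma}

\begin{proof}
Let $q$ be the density of $\pi$. With $s=(A-1)y$,
\[
\varsigma(y):=-\frac{(yq)'}q=y-\kappa-\frac{\beta s}{e^s-\beta}.
\]
The derivative of $s/(e^s-\beta)$ in $s$ is at most $20/9$ in absolute value, so $\frac13\le\varsigma'\le2$. Since $F$ and $1/F$ are bounded, so is $T/y$. Thus $\Theta=Tq(T)(1-T/y)$ vanishes at $0$ and at $\infty$. From $q(T)T'=Fq$ we get
\[
\Theta'=\Big[\varsigma(T)\frac{T-y}y-\frac Ty+\frac{T^2}{y^2T'}\Big]Fq .
\]
Adding $\int\Theta'\,dy=0$ to \eqref{D}, where $U'=(1+\varsigma)/y$, yields
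\[
D(F,1)=\int\Big[\frac{(T'-T/y)^2}{T'}+\frac{(\varsigma(T)-\varsigma(y))(T-y)}y\Big]F\,d\pi\ge\frac13\int\frac{(T-y)^2}yF\,d\pi .
\]
Finally $y\le2\tau(y)$. Indeed, if $\bar y$ is the mean of $\pi$, then $(2\tau-y)q$ is the integral over $(y,\infty)$, against $\pi$, of the centered nondecreasing function $s\mapsto2(s-\bar y)-\varsigma(s)$.
\end{proof}

\begin{lemma}\label{Tlap}
Let $\pi=\mu_L$, let $g\le B$ be an interval density, and write $\Ent g=\int g\log g\,d\mu_L$. For an absolute constant $k_0\in(0,\frac16]$,
\[
D(F,g)\ge k_0\int\frac{(T-y)^2}{1+|y|}F\,d\mu_L-(2+\log B)\Ent g .
\]
\end{lemma}

\begin{proof}
As in \cite{C}, use $T'-1\ge\log T'$, the convexity of $|y|$, and $Fe^{-|y|}=g(T)e^{-|T|}T'$. This gives $D(F,g)\ge\Ent F-\Ent g$.

Let $S$ be the increasing map from $\mu_L$ to $G\mu_L$, where $G$ is $F$ or $g$. Put $d=|S(x)-x|$, and let $o(x)$ be the distance from $S(x)$ to the segment joining $0$ and $x$. Talagrand's inequality \cite{T} states that $\int\min(d,d^2)\,d\mu_L\le C_0\Ent G$, with $C_0$ absolute.

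For $x\ge0$ set $q(x)=(x-1-S(x)^+)^+$, and define $q$ symmetrically for $x<0$. Then $q\le\min(d,d^2)$ and $d\le q+1+o$. Since $q(0)=0$ and $q$ grows at rate at most $1$ in $|x|$, integration by parts gives $\int q^2d\mu_L\le2\int q\,d\mu_L$. At each point either $d\le2(1+o)$ or $d\le2q$. Hence
\[
\int\frac{d^2}{1+o}\,d\mu_L\le\int\big(2\min(d,d^2)+4q^2\big)d\mu_L\le10C_0\Ent G .
\]
For $G=F$ we use $o\le|S|$. For $G=g$, comparison of the tails gives $o\le\log B$. The two maps satisfy $S_g=T\circ S_F$, so
\[
\int\frac{(T-y)^2}{1+|y|}F\,d\mu_L\le20C_0\big(\Ent F+(1+\log B)\Ent g\big).
\]
Take $k_0=\min(1/6,1/(20C_0))$.
\end{proof}

\begin{lemma}\label{TII}
In Case II, let $\pi=\mu$ and $k=a/3>1$. Every interval density $g\le B$ satisfies
\[
D(F,g)\ge k\int\frac{(T-y)^2}{\omega(y)}F\,d\mu-CB^6\|g-1\|^2,
\]
where $\|\cdot\|$ is the norm of $L^2(\mu)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a pointwise inequality.} For real $x,y$, let $y_\pm=x\pm\eta(x)$, so that $y_-<0<y_+$, and let $\bar y$ be the projection of $y$ on $[y_-,y_+]$. Put
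\[
\vartheta_0=\frac{y-x}{\eta(y)^2},\qquad c=\frac{(y-x)^2}{\eta(y)^2},\qquad e=1-2y\vartheta_0=\frac{(y_+-y)(y-y_-)}{\eta(y)^2}.
\]
Let $\vartheta$ and $\bar c$ be the values of $\vartheta_0$ and $c$ at $(x,\bar y)$, and let $m=\eta(x)^2/\eta(\bar y)^2=\bar c+e^+$. Since $\partial_y\vartheta_0=e/\eta(y)^2$ vanishes at $y_\pm$, the function $\vartheta$ is $C^1$, with
\[
\eta(x)^2\partial_x\vartheta=-m,\qquad\eta(x)^2\partial_y\vartheta=me^+ .
\]
We claim that
\begin{equation}\label{cal}
\mathcal E:=e^-+\zeta(y)\vartheta_0-\zeta(x)\vartheta\ge kc+(2k-1)\bar c .
\end{equation}
If $y=\bar y$, this follows from $\zeta'\ge a-1=3k-1$.

Suppose $y\ne\bar y$, so that $\vartheta=1/(2\bar y)$. The contribution of $\zeta_2$ to $\mathcal E$ is nonnegative. For $y>y_+$ this holds because $\zeta_2$ is negative and increasing and $0<\vartheta_0\le\vartheta$. For $y<y_-$ it holds because $\zeta_2(y)\vartheta_0\ge x-y\ge\eta(x)$, while $\zeta_2(x)\vartheta=\eta(x)/2$. The rest of $\zeta$ is odd, so we may assume $y>y_+$. Then
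\[
0\le\vartheta-\vartheta_0=\frac{(y-y_+)^2}{2y_+\eta(y)^2}\le\frac{e^-}{2y_+},\qquad y\vartheta_0-x\vartheta=\bar c+\frac{e^-}2 .
\]
As $2x\le y_+$, we get $x(\vartheta-\vartheta_0)\le e^-/4$. It follows that $c\le\bar c+\frac34e^-$ and
\[
\zeta_1(y)\vartheta_0-\zeta_1(x)\vartheta\ge-\zeta_1(x)(\vartheta-\vartheta_0)\ge-ae^-/4 .
\]
Thus $\mathcal E\ge(a-1)\bar c+\frac{a+2}4e^-$, which implies \eqref{cal}.

\emph{Step 2: adding an exact derivative.} Let $I$ be the interval where $g>0$. From now on $y=S(x):=T^{-1}(x)$ on $I$, and $y=\mp\infty$ to the left and right of $I$. Then $\bar y$ is a finite nondecreasing function of $x\in\R$. Put $\bar\zeta=\int\zeta g\,d\mu$, so that $|\bar\zeta|\le C\|g-1\|$, and
\[
\Psi_g(x)=\int_x^\infty(\zeta-\bar\zeta)g\,d\mu=\iint_{s<x<t}(\zeta(t)-\zeta(s))g(s)g(t)\,d\mu(s)d\mu(t).
\]
We have $\Psi_1=\eta^2f$, and $r:=\Psi_g/\Psi_1$ lies in $[0,B^2]$. The function $\Psi_g(x)\vartheta(x,S(x))$ vanishes at both ends of $I$. Add the integral of its derivative to
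\[
D(F,g)=\int_I\big[1/S'-1+V'(y)(y-x)\big]g\,d\mu(x).
\]
Using $V'(y)(y-x)=\zeta(y)\vartheta_0+1-e$ and $g/S'+rme^+S'\ge2\sqrt{grme^+}$, we obtain
\[
D(F,g)\ge\int_I\Big[g\mathcal E+g\bar\zeta\vartheta-\big(\sqrt{rm}-\sqrt{ge^+}\big)^2\Big]d\mu .
\]
Now $|\vartheta|\le\sqrt{\bar c}$, $0\le\sqrt m-\sqrt{e^+}\le\sqrt{\bar c}$ and $\sqrt m\le1+\sqrt{\bar c}$. By \eqref{cal} and Young's inequality,
\begin{equation}\label{D2}
D(F,g)\ge k\int_Icg\,d\mu+(k-1)\int\bar cg\,d\mu-C\bar\zeta^2-C\int(\sqrt r-\sqrt g)^2(1+\bar c)\,d\mu .
\end{equation}
The first integral is the one in the statement. It remains to control the last.

\emph{Step 3: a Hardy inequality.} Let $w=\zeta/(A_0+\zeta^2)$. By Lemma \ref{LII}, we can choose $A_0>0$ so that $\eta^2\zeta'\le\zeta^2/2$ whenever $\zeta^2\ge A_0$. There $\eta^2w'+\zeta w\ge1/4$. On the compact set $\{\zeta^2\le A_0\}$ this function is positive, so it has a positive lower bound on $\R$. Integrating the derivative of $(r-1)^2\Psi_1w$ gives
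\[
\int(r-1)^2(\eta^2w'+\zeta w)\,d\mu=2\int(r-1)\,w\,\big(\zeta(g-1)-\bar\zeta g\big)d\mu .
\]
Both $w$ and $\zeta w$ are bounded. Hence $\|r-1\|\le CB\|g-1\|$, and therefore $\|\sqrt r-\sqrt g\|\le CB\|g-1\|$.

\emph{Step 4: large values of $\bar c$.} Let $A\ge4$ and $\bar c(x)>A^2$. Then $|x|>(A-1)\eta(\bar y)$; say $x>0$. The point $x'=3x/(A-1)$ satisfies $3\eta(\bar y)<x'\le x$, and its associated value satisfies $\bar y'\le\bar y$. For either sign of $\bar y'$ this gives $x'-\bar y'\ge\eta(\bar y')$, that is, $\bar c(x')\ge1$. So $\{\bar c>A^2\}$ is contained in the dilate by $(A-1)/3$ of $\{\bar c\ge1,\ |x|\ge3\}$.

Lemma \ref{LII} gives $s^4f(sx)\le Cf(x)$ for $s\ge1$ and $|x|\ge3$. Thus $\mu(\bar c>A^2)\le CA^{-3}\mu(\bar c\ge1)$ for all $A\ge4$, and
\[
\int_{\bar c>A^2}\bar c\,d\mu\le\frac CA\,\mu(\bar c\ge1)\le\frac CA\Big(2\int\bar cg\,d\mu+4\|g-1\|^2\Big).
\]
Since $(\sqrt r-\sqrt g)^2\le B^2$, the last integral in \eqref{D2} is at most
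\[
CA^2B^2\|g-1\|^2+CB^2A^{-1}\int\bar cg\,d\mu .
\]
Choosing for $A$ a large multiple of $B^2$ completes the proof.
\end{proof}

The next theorem is the main result of this section. Its constants do not depend on $n$.

\begin{theorem}\label{trace}
Let $\mu$ be in Case I or II and let $b>0$. There are $k>0$ and $\delta\in(0,1)$, depending only on $\mu$ and $b$, and with $k=a/3$ in Case II, such that
\begin{equation}\label{tr}
\int v^2e^{-\Phi}\max_{x\in\cC}\nabla\Phi(z)\cdot(x-z)\,d\mu^n(z)\ge-\frac1k\int\big(\Gamma(v)+bv^2\big)e^{-\Phi}d\mu^n
\end{equation}
for all $n$, all compact convex $\cC\subset\R^n$ with $\mu^n(\cC)>1-\delta$, all $\Phi\in C^\infty(\R^n)$ and all $v\in C_c^\infty(\R^n)$.
\end{theorem}

\begin{proof}
\emph{Step 1: tensorization.} Let $\pi=\bigotimes_j\pi_j$ be a finite product of laws from Lemmas \ref{Tgamma}--\ref{TII}, and let $\omega_j$ be the weight that appears in the lemma for $\pi_j$. Let $\Xi$ be an affine map into $\R^n$. For $s>0$, let $F$ be the probability density with respect to $\pi$ proportional to $(v^2e^{-\Phi})\circ\Xi+s$. Its successive conditional densities $F_j(y_j\mid y_{<j})$ are regular.

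Consider a target law carried by $\Xi^{-1}(\cC)$, with successive conditional densities $g_j$. The Knothe map $T$ sends each conditional law of $F\pi$ increasingly to the corresponding conditional law of the target. Since $T_j$ depends only on $y_{\le j}$, integrating out $y_{>j}$ gives
\[
\int\nabla F\cdot(y-T)\,d\pi=\sum_j\E\,D(F_j,g_j).
\]
Suppose the lemmas bound this from below by $k\int\sum_j(y_j-T_j)^2\omega_j^{-1}F\,d\pi-\epsilon$, where the sum $\epsilon$ of the expected errors depends only on the target. With $\tilde v=v\circ\Xi$, we have
\[
2\tilde v\,\partial_j\tilde v\,(y_j-T_j)\le k\tilde v^2(y_j-T_j)^2/\omega_j+\omega_j(\partial_j\tilde v)^2/k .
\]
Using this and $\Xi(T)\in\cC$, and letting $s\to0$, we get, with $z=\Xi(y)$,
\begin{equation}\label{lift}
\int v^2e^{-\Phi}\max_{x\in\cC}\nabla\Phi(z)\cdot(x-z)\,d\pi\ge-\int\Big[\frac1k\sum_j\omega_j(\partial_j\tilde v)^2+\epsilon v^2\Big]e^{-\Phi}d\pi .
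\end{equation}

Given a convex body and a product measure with positive density, let $M_j(x_{\le j})$ be the conditional probability of the body. It is continuous and positive in the interior of the projection of the body, and vanishes outside this projection. So the densities $g_j$ built from it below are interval densities, and $M_n=1$ almost surely under the target.

\emph{Step 2: Case II.} Take $\pi=\mu^n$, $\Xi=\mathrm{id}$ and the body $\cC$. Put $X_j=M_j/M_{j-1}\le1/M_{j-1}$, viewed as a function of $x_j$, so that $\int X_j\,d\mu=1$. Define
\[
\phi(t)=\frac{t^7}{1+t+\dots+t^6}\Big(7+\frac{\sqrt t-1}{\sqrt t+1}\Big),\qquad g_j=\frac{\phi(X_j)}{\int\phi(X_j)\,d\mu}.
\]
The function $\phi$ is Lipschitz, $\phi(t)\le8t$, and $\phi(t)\ge t/C$ for $t\ge1/2$. So the denominator lies in $[1/C,8]$. With $\Delta_j=\|\sqrt{X_j}-1\|^2$, it follows that
\[
g_j\le C/M_{j-1},\qquad\|g_j-1\|^2\le C\|X_j-1\|^2\le C\Delta_j/M_{j-1}.
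\]
The error in Lemma \ref{TII} is therefore at most $CM_{j-1}^{-7}\Delta_j$.

For $t>0$ we have $\phi(t)(1-t^{-7})=7(t-1)+(\sqrt t-1)^2$, and the right side is negative at $t=0$. Hence $\int_{X_j>0}g_jX_j^{-7}d\mu\le1-\Delta_j/8$. Under the target this means
\[
\E\big[M_{j-1}^{-7}\Delta_j\big]\le8\,\E\big[M_{j-1}^{-7}-M_j^{-7}\big].
\]
Summing gives $\epsilon\le C(\mu^n(\cC)^{-7}-1)$, which is at most $b/k$ for small $\delta$. Then \eqref{lift} implies \eqref{tr}.

\emph{Step 3: Case I.} Take $\delta=1/2$. Let $\mathbf Y$ consist of $n$ independent copies of the variable $Y$ of Lemma \ref{LI}, and let $\mathbf Y'$ consist of $n$ independent copies of one of its finite approximations. The coordinates of $\pi$ are the gamma-type variables forming $\mathbf Y'$, followed by $n$ Laplace variables $\mathbf L$. Set $\Xi=\mathbf Y'+\sigma\mathbf L$. The target keeps the law of the gamma-type variables, and then conditions $\mathbf L$ on the body $(\cC-\mathbf Y')/\sigma$. Put
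\[
H(y)=-\log\mu_L^n\big((\cC-y)/\sigma\big).
\]

For the Laplace coordinates, write $\ell_j=-\log M_j$ and $d_j=\ell_j-\ell_{j-1}\ge-\ell_{j-1}$. Then $g_j=e^{-d_j}\le e^{\ell_{j-1}}$. Under the target, conditionally on the past, $\E d_j=-\Ent g_j$ and $\E e^{d_j}\le1$. The elementary inequality $d^2\le(2+\ell)(e^d-1-d)$, valid for $\ell\ge0$ and $d\ge-\ell$, gives $\E d_j^2\le(2+\ell_{j-1})\Ent g_j$. Hence, conditionally,
\[
\E(2+\ell_j)^2\le(2+\ell_{j-1})^2-(2+\ell_{j-1})\Ent g_j .
\]
By Lemmas \ref{Tgamma} and \ref{Tlap}, \eqref{lift} holds with $k_0$ in place of $k$ and with $\epsilon=\E(2+H(\mathbf Y'))^2$.

The vector $-\sigma\nabla H(y)$ is the mean of $(\operatorname{sgn}L_j)_j$ conditioned on an event of probability $e^{-H(y)}$. For a unit vector $u$, we have $\E\exp(t\sum u_j\operatorname{sgn}L_j)\le e^{t^2/2}$, so Jensen's inequality gives $\sigma^2|\nabla H|^2\le2H$. Thus $H$ is Lipschitz, and $\sqrt H$ is Lipschitz with constant at most $1/\sigma$.

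Now let $\mathbf Y'$ tend to $\mathbf Y$. Then $\epsilon\to\E(2+H(\mathbf Y))^2$. The weights $\omega_j$ are Stein kernels, so
\[
\int\sum_j\omega_j(\partial_j\tilde v)^2e^{-\Phi}d\pi=\sum_{i=1}^n\E\big[(\Xi_i-\E\Xi_i)G_i(\Xi)\big],
\]
where $G_i$ is a bounded continuous primitive of $(\partial_iv)^2e^{-\Phi}$ in $z_i$. This converges to $\int\Gamma(v)e^{-\Phi}d\mu^n$. The other integrands in \eqref{lift} are continuous with compact support, so their integrals converge too.

Finally, $\E e^{-H(\mathbf Y)}=\mu^n(\cC)>1/2$ gives $\PP(H(\mathbf Y)\le2)>1/3$. The Poincar\'e inequality tensorizes and implies exponential concentration of Lipschitz functions \cite{L}. Applied to $\sqrt H$, this yields $\E(2+H(\mathbf Y))^2\le C$. So \eqref{tr} holds with $k=\min(k_0,b/C)$.
\end{proof}

\section{Eventual convexity for non-separable chance constraints with GH distributions}\label{s4}
We first prove log-concavity for smooth families, at the points where the expectation is close to $1$.

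\begin{lemma}\label{local}
Let $\mu$ be in Case I or II. There is $p_0=p_0(\mu)\in(0,1)$ with the following property. Let $\Phi\ge0$ be smooth and convex on $\R\times\R^n$, with bounded first and second derivatives, and let $P(t)=\int e^{-\Phi(t,z)}d\mu^n(z)$. Then $(\log P)''(t)\le0$ whenever $P(t)>p_0$.
\end{lemma}

\begin{proof}
Adding a dummy variable, we may assume $n\ge2$. Fix $t$, and let $\E$ denote expectation under $e^{-\Phi}\mu^n/P(t)$. Subscripts on $\Phi$ and $u$ denote partial derivatives.

\emph{Step 1: the second derivative.} We have $(\log P)''=\operatorname{Var}\Phi_t-\E\Phi_{tt}$. For $u\in C_c^\infty(\R^n)$ put $w_i=\omega(z_i)u_i$ and
\[
\mathcal Lu=\sum_i\big[\partial_iw_i-(V'(z_i)+\Phi_i)w_i\big].
\]
Integration by parts gives $\E[G\,\mathcal Lu]=-\E[\nabla G\cdot w]$ for smooth $G$, and $\E(\mathcal Lu)^2=Q+\E\,\nabla_z^2\Phi(w,w)$, where
\[
Q=\E\Big[\sum_{i,j}\partial_jw_i\,\partial_iw_j+\sum_iV''(z_i)w_i^2\Big].
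\]
Joint convexity gives $\Phi_{tt}+2\nabla_z\Phi_t\cdot w+\nabla_z^2\Phi(w,w)\ge0$. Hence
\begin{equation}\label{second}
(\log P)''\le\E(\Phi_t-\E\Phi_t-\mathcal Lu)^2-Q .
\end{equation}

The functions $\mathcal Lu$ are dense among the centered functions of $L^2$. Indeed, if $G\in L^2$ is orthogonal to all of them, then $G$ is smooth by elliptic regularity, and $\mathcal LG=0$. For a cutoff $\varrho$ this gives $\E[\varrho^2\Gamma(G)]\le4\E[G^2\Gamma(\varrho)]$. Since $\omega\le C\eta^2$, the right side tends to $0$ along dilates of a fixed cutoff, so $G$ is constant. By \eqref{second}, it suffices to prove $Q\ge0$ for every $u$.

\emph{Step 2: reduction to a boundary term.} In the $i$-th summand below, $\omega$, $\zeta$ and $\theta$ without an argument are evaluated at $z_i$. Expand $(\partial_iw_i)^2$ and integrate $\omega\omega'\partial_i(u_i^2)$ by parts:
\[
Q=\sum_i\E\Big[\omega\Big(\sum_j\omega(z_j)u_{ij}^2+(\zeta'+\omega'\Phi_i)u_i^2\Big)\Big].
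\]
For a smooth function $\theta$ we have $\omega^2u_{ii}^2\ge-\omega\theta\,\partial_i(u_i^2)-\theta^2u_i^2$. Another integration by parts gives
\begin{equation}\label{Q}
Q\ge\sum_i\E\Big[\omega\Big(\sum_{j\ne i}\omega(z_j)u_{ij}^2+\big(b(z_i)+d(z_i)\Phi_i\big)u_i^2\Big)\Big],
\end{equation}
where $b=\zeta'+\theta'-(\theta\zeta+\theta^2)/\omega$ and $d=\omega'-\theta$.

In Case I take $\theta=0$, so that $b=b_0:=1$.

In Case II fix $b_0\in(0,1)$ with $1+b_0\le a/3$, and $z_0$ with $\zeta_1(z)/z\le b_0$ for $|z|\ge z_0$. Take $\theta=\gamma(z)z$, where $\gamma$ is smooth, even, nondecreasing in $|z|$, zero on $[-z_0,z_0]$, and equal to $1-b_0$ for large $|z|$. Then $\theta'-\theta^2/\omega\ge0$. In $\zeta'-\theta\zeta/\omega$, the three terms of Lemma \ref{LII} contribute at least $(a-1)b_0$, $-b_0$ and $\varphi(\eta-z)(\eta-z+\gamma z)/\eta\ge0$. So $b\ge b_0$ again.

Let $k,\delta$ be the constants of Theorem \ref{trace} for the value $b_0/2$. There is $s_0>0$ such that
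\[
0\le d(s)/s\le k\qquad\text{for }|s|\ge s_0 .
\]
In Case I this follows from Lemma \ref{LI}(a). In Case II, $d(s)/s=1+b_0$ for large $|s|$. Define
\[
\begin{gathered}
s_1=s_0+\frac1k\max_{|s|\le s_0}|d(s)|,\qquad\varepsilon=\frac{b_0}{2k},\\
\pi_1=\min\{\mu([s_1,\infty)),\mu((-\infty,-s_1])\},\qquad p_0=1-(1-e^{-\varepsilon})\pi_1\delta .
\end{gathered}
\]
These numbers depend only on $\mu$.

\emph{Step 3: absorbing the boundary term.} Fix $i$ and write $z=(s,z')$ with $s=z_i$. The set
\[
\cC=\{x\in\R^{n-1}:\Phi(t,y,x)\le\varepsilon\text{ for all }|y|\le s_1\}
\]
is closed and convex. If $x\notin\cC$, convexity in $y$ shows that $\Phi(t,\cdot,x)>\varepsilon$ on a half-line of measure at least $\pi_1$. Thus $1-P(t)\ge(1-e^{-\varepsilon})\pi_1(1-\mu^{n-1}(\cC))$, and $P(t)>p_0$ implies $\mu^{n-1}(\cC)>1-\delta$. After intersecting with a large ball, we may assume that $\cC$ is compact.

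For $x\in\cC$ and $|y|\le s_1$, convexity and $\Phi\ge0$ give
\[
(y-s)\Phi_i(t,z)+\nabla_{z'}\Phi(t,z)\cdot(x-z')\le\varepsilon .
\]
Fix $s$, and apply Theorem \ref{trace} in the variables $z'$ to $v=u_i(s,\cdot)$. For every $|y|\le s_1$,
\[
k(y-s)\int\Phi_iv^2e^{-\Phi}d\mu^{n-1}\le\int\big(\Gamma(v)+b_0v^2\big)e^{-\Phi}d\mu^{n-1}.
\]
If $|s|\le s_0$, take $y=s-d(s)/k$. Otherwise take $y=0$ and multiply by $d(s)/(ks)\in[0,1]$. In both cases
\[
\int\big(\Gamma(v)+(b_0+d(s)\Phi_i)v^2\big)e^{-\Phi}d\mu^{n-1}\ge0 .
\]
Integrating against $\omega(s)\,d\mu(s)$ shows that each summand in \eqref{Q} is nonnegative.
\end{proof}

\begin{theorem}\label{main}
Let $\mu$ be a one-dimensional GH law with $\chi>0$ and a finite third absolute moment. There is $p^*<1$, depending only on $\mu$, with the following property. Let $n\ge1$ and $\xi\sim\mu^n$, let $X$ be convex, and let $G:X\times\R^n\to[0,1]$ be log-concave. Put $P(x)=\E\,G(x,\xi)$. Then the set $\{P>p^*\}$ is convex, and $P$ is log-concave on it. In particular, \eqref{BM} holds for convex sets of measure greater than $p^*$.
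\end{theorem}

\begin{proof}
Let $p^*=(1+p_0)/2$. Suppose $P(x_0),P(x_1)>p^*$, and put $x_t=(1-t)x_0+tx_1$. Since $G(x_t,\cdot)\ge G(x_0,\cdot)+G(x_1,\cdot)-1$, we have $\inf_{0\le t\le1}P(x_t)>p_0$.

Let $\Phi(t,z)=-\log G(x_t,z)$ for $t\in[0,1]$, and $\Phi=+\infty$ otherwise. Take its infimal convolution with $j|\cdot|$, and mollify at scale $j^{-2}$. This gives functions $\Phi^{(j)}\le\Phi+1/j$ to which Lemma \ref{local} applies. For large $j$ their integrals exceed $p_0$ on $[0,1]$, so
\[
\int e^{-\Phi^{(j)}(t,z)}d\mu^n(z)\ge e^{-1/j}P(x_0)^{1-t}P(x_1)^t .
\]
The $\Phi^{(j)}$ converge to the lower semicontinuous closure of $\Phi$. The domain of $\Phi$ has interior points above every $t\in(0,1)$. For such $t$, the closure therefore agrees with $\Phi(t,\cdot)$ off the boundary of a convex set, which is a null set. Dominated convergence gives $P(x_t)\ge P(x_0)^{1-t}P(x_1)^t$. For \eqref{BM}, let $G(t,\cdot)$ be the indicator of $(1-t)A_0+tA_1$.
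\end{proof}

\begin{corollary}\label{cor}
Let $\mu$, $p^*$ and $\xi$ be as in Theorem \ref{main}, and let $\xi'$ be an independent vector with a log-concave density. Let $(h_j)$ be a finite or countable family of functions that are quasi-convex in $(x,\xi,\xi')$, and put $P(x)=\PP(h_j(x,\xi,\xi')\le0\text{ for all }j)$. For $p>p^*$, the set $\{x\in X:P(x)\ge p\}$ is convex and $\log P$ is concave on it. In particular, \eqref{CCP} is a convex optimization problem for $p>p^*$.
\end{corollary}

\begin{proof}
By Pr\'ekopa's theorem \cite{P}, $G(x,z)=\PP(h_j(x,z,\xi')\le0\text{ for all }j)$ is log-concave. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
Corollary \ref{cor} covers $\PP(A\xi\le g(x))\ge p$ for every matrix $A$ and every concave $g$, so the variables may have different locations and scales. It also covers convex state constraints for a linear system with open-loop controls and innovations of law $\mu$, with the same threshold for all horizons. Intersecting the feasible sets gives the infinite horizon.
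\end{remark}

\begin{remark}
For $\lambda\ge1$ the GH density is log-concave \cite{Y}, and the result is Pr\'ekopa's. For $\lambda<1$ a threshold is necessary. The distribution function then satisfies $F(-t)\sim Ct^{-\alpha}e^{-\beta t}$ with $\alpha>0$ and $\beta\ge0$, so $F(-t)F(-3t)>F(-2t)^2$ for large $t$. Hence $\{x\in\R^2:F(x_1)F(x_2)\ge p\}$ is not convex for $p=F(-t)F(-3t)$.
\end{remark}

\section{The role of the $\alpha$-decreasing property}\label{s5}
Recall from \cite{HS} that $f$ is \emph{$\alpha$-decreasing} if it is continuous on $(0,\infty)$ and $t^\alpha f(t)$ is strictly decreasing for large $t$. In a fixed dimension this property already removes separability. The proof uses a representation of the kind studied by Olshen and Savage \cite{OS}, with a random base point.

\begin{theorem}\label{fixed}
Let $\xi_1,\dots,\xi_n$ be independent, with densities $f_i$ such that $f_i(t)$ and $f_i(-t)$ are $1$-decreasing. There is $p_n^*<1$, depending only on the law of $\xi$, such that $M(p)$ is convex for all $p>p_n^*$ and all $h$ with jointly quasi-convex components. This applies to all independent GH variables, with arbitrary and possibly different parameters.
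\end{theorem}

\begin{proof}
Fix $f=f_i$, and $t_0>0$ such that $tf(t)$ is strictly decreasing on $[t_0,\infty)$. Put
\[
q(t)=\int_{t_0}^{t_0+1}(t-b)^{1/n-1}\mathbf 1_{t>b}\,db .
\]
This function is bounded, and $tq(t)$ eventually increases to $\infty$. So $f/q$ eventually decreases to $0$. For large $L$, the function $r(t)=(f/q)(\max(t,L))$ is nonincreasing, and $qr\le f$, with equality on $[L,\infty)$.

Since $r$ is a mixture of indicators of half-lines $(-\infty,s]$, the function $qr$ is a mixture of densities of the variables $b+(s-b)U^n$, with $U$ uniform on $[0,1]$. Treat the left tail in the same way, and put $s=b$ for the remaining mass, which has bounded support. After enlarging $L$, we can write $\xi_i=B_i+R_iU_i^n$ with $|B_i|\le L$, where the $U_i$ are independent uniform variables, independent of $(B_j,R_j)_j$.

The vector $(U_i^n)_i$ has a homogeneous density on the unit cube. So its maximum $\rho$ is independent of its direction, and $\rho$ is uniform on $[0,1]$. Thus $\xi=B+\rho Y$, with $B\in[-L,L]^n$ and $\rho$ independent of $(B,Y)$.

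Let $1-p_n^*=\prod_i\min\{\PP(\xi_i>L),\PP(\xi_i<-L)\}$. A convex set $A$ with $\PP(\xi\in A)>p_n^*$ meets each of the $2^n$ corners $\{z:\pm z_i>L\text{ for all }i\}$, so it contains $[-L,L]^n$. For convex sets containing this cube,
\[
\PP(\xi\in A)=\E\min\big(1,\sup\{s\ge0:B+sY\in A\}\big),
\]
which is concave under Minkowski combinations. Apply this to the sets $\{z:h(x,z)\le0\}$. Finally, GH densities and their reflections are $1$-decreasing by \cite[Section 3]{ZL}.
\end{proof}

This threshold tends to $1$ with $n$. Under tail assumptions alone, some dependence on $n$ cannot be avoided.

\begin{proposition}\label{counter}
There is a symmetric unimodal density $f$, $\alpha$-decreasing for every $\alpha$, with the following property. For each $p<1$, some jointly convex constraint with finitely many independent variables of density $f$ has a nonconvex feasible set $M(p')$ with $p'\ge p$.
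\end{proposition}

\begin{proof}
Let $f$ be the density of $(1-\varepsilon)\mathcal N(0,\varepsilon)+\varepsilon\mathcal N(0,1)$, whose variance is less than $2\varepsilon$. Put $r(m)=2\sqrt\varepsilon+\varepsilon^{1/4}m$ and
\[
\pi_n(m)=\PP\big(|(\xi_1-m,\dots,\xi_n-m)|\le\sqrt n\,r(m)\big).
\]
For $m>0$, with $r=r(m)$, Markov's inequality gives
\[
\pi_n(m)^{1/n}\le\sqrt e\;\E e^{-(\xi_1-m)^2/(2r^2)}\le\sqrt e\,\big(\varepsilon r+e^{-m^2/(2r^2+2\varepsilon)}\big).
\]
For small $\varepsilon$, this is below $0.2\,\varepsilon^{5/4}$ at $m=1/10$, whereas $\pi_n(1)^{1/n}\ge\PP(|\xi_1-1|\le r(1))\ge0.4\,\varepsilon^{5/4}$. Fix such an $\varepsilon$. Then $\pi_n(1)/\pi_n(1/10)\to\infty$. By the law of large numbers, $\pi_n(m)\to1$ for $m$ near $0$.

For $S>0$, consider the jointly convex system
\[
\xi_0\le t,\qquad|(\xi_j-\xi_0/S)_{1\le j\le n}|\le\sqrt n\,r(\xi_0/S).
\]
Its probability is $P(t)=\int_{-\infty}^tf(s)\pi_n(s/S)\,ds$. Take $S$ large, and then $n$ large. We get $P\ge\sqrt p$ on $[S/10,S]$ and $(\log P)'(S)>(\log P)'(S/10)$. So there are $t_1,t_2$ in this interval with
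\[
p':=P(t_1)P(t_2)>P\big(\tfrac{t_1+t_2}2\big)^2 .
\]
Two independent copies of the system give $M(p')=\{x:P(x_1)P(x_2)\ge p'\}$. This set contains $(t_1,t_2)$ and $(t_2,t_1)$, but not their midpoint.
\end{proof}

\section{Conclusion}
We have extended Pr\'ekopa's theorem, above a dimension-free threshold, to independent and identically distributed GH variables with $\chi>0$ and a finite third moment. For the other GH laws, namely variance gamma laws with $\lambda<1$ and laws of tail index at most $3$, we have proved eventual convexity only with a dimension-dependent threshold. Whether a dimension-free threshold exists for them remains open. So does the computation of the best threshold, since the one given by our proof may be very close to $1$.

\end{document}
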